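\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CP}{\operatorname{CP}}
\newcommand{\Pro}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Law}{\mathcal L}
\newcommand{\I}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\di}{\,\mathrm d}
\newcommand{\ip}[1]{\lfloor #1\rfloor}
\newcommand{\wto}{\stackrel{d}{\longrightarrow}}
\allowdisplaybreaks

\begin{document}

\title[Cluster sizes without an extremal index]{Cluster sizes without an extremal index: a types theorem and estimation under strong mixing alone}
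\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inference on clusters of extremes usually assumes a positive extremal index and a limiting cluster size distribution. We drop both assumptions. For strongly mixing stationary time series with continuous margins, we determine all normalizations and limit laws for the number of future exceedances of the current record. They correspond to the limit laws of the rescaled cluster size. Clusters grow like a power $\kappa\in[0,1]$ of the return period, and for $\kappa>0$ a law $\mu$ occurs if and only if $y^{1/\kappa}\mu((y,\infty))$ is nondecreasing. A Tauberian argument shows that the blocks estimators of B\"ucher and Jennessen converge exactly when their target exists. Finally, exchanging the roles of level and time gives an estimator without block size or run length. It is consistent in Kolmogorov distance for every strongly mixing series, whether or not the cluster sizes have a limit.
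\end{abstract}

\maketitle

\section{Introduction}

The tendency of large values of a stationary time series $(X_t)_{t\in\Z}$ to arrive in groups is commonly summarized by the extremal index $\theta$ and the limiting cluster size distribution $\pi$, the parameters of the compound Poisson limit of the exceedances \citep{Lea83,HHL88}. This description fails for some basic models. Waiting times in a queue with heavy-tailed service times have $\theta=0$ \citep{Asm98}, as do Metropolis chains with heavy-tailed targets \citep{RRSS06}. For maxima, a theory covering such cases exists: every strongly mixing series with continuous margins has a phantom distribution function \citep{OBr87,DJL15}. Less is known about clusters. Compound Poisson limits for rescaled exceedance measures were studied by \citet{LH90}, and sojourn limits for many particular processes by \citet{Ber92}. \citet{BN10} showed that every law on the positive integers is a limiting cluster size distribution. We are not aware of a description of what can happen when clusters grow with the level.

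The statistical literature has a similar boundary. Estimators of $\pi$ are based on blocks \citep{Hsi91,Rob09,BJ22} or on inter-exceedance times \citep{FS03,Fer03,Rob09b}; see \citet{DR10}, \citet{CK21} and \citet{BW22} for general cluster functionals. The results on cluster sizes in these papers assume that a limit exists, and they concern series with $\theta>0$.

Our starting point is an observation of \citet{BJ22}. If $\theta>0$ and $\pi$ exist, then the number of observations in one block that exceed the maximum of an independent block is asymptotically a geometric sum of cluster sizes, whose law does not involve $\theta$. For independent data this is the law of exceedances of \citet{GS50}. The statistic needs neither margins nor thresholds, so it makes sense for any time series. We use it to answer three questions, assuming only strong mixing at an arbitrary rate and continuous margins.

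\emph{Which cluster size laws are possible?} The rescaled number of future exceedances of the record converges if and only if the cluster size converges under a regularly varying normalization (Theorem~\ref{thm:equiv}). Theorem~\ref{thm:types} lists all normalizations and limits. In particular, clusters that grow like the power $\kappa>0$ of the return period must have a limit law with infinite moment of order $1/\kappa$. Mixing at the polynomial rate $\eta$ forces $\kappa\le1/(1+\eta)$, and this bound is sharp.

\emph{When does $\pi$ exist?} It exists exactly when the estimators of \citet{BJ22} converge, and it is then their limit (Theorem~\ref{thm:BJ}).

\emph{What can be estimated if there is no limit?} The cluster size distribution at the level of interest can always be estimated, provided that the expected number $K$ of clusters in the sample diverges. Replacing the random level by a random time gives an estimator with no tuning parameter. Its error in Kolmogorov distance is of order $K^{-1/2}$, plus a term that vanishes as the level grows (Theorem~\ref{thm:DKW}). When $\pi$ exists, a version of it is asymptotically normal with a closed-form covariance that depends on $\pi$ alone (Theorem~\ref{thm:CLT}).

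Section~\ref{sec:math} introduces the counts and the estimators, and Section~\ref{sec:cond} states the assumptions and defines the cluster size distribution at a finite level. The results are given in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:proofs} contains the proofs, which use three lemmas from Appendix~\ref{sec:aux}.

\section{Mathematical preliminaries and definition of estimators}\label{sec:math}

Let $(X_t)_{t\in\Z}$ be strictly stationary with marginal c.d.f.\ $F$, tail $\bar F=1-F$ and right endpoint $x^*$. A tilde refers to an independent copy of the series. For $u<x^*$ and $r\in\N=\{1,2,\dots\}$, put
\begin{gather*}
S_r(u)=\sum_{t=1}^r\I(X_t>u),\qquad M_r=\max_{1\le t\le r}X_t,\\
q_r(u)=\Pro(M_r>u),\qquad \pi_{u,r}=\Law\big(S_r(u)\mid S_r(u)>0\big).
\end{gather*}
Write $\CP(x,\pi)$ for the compound Poisson law with intensity $x$ and jump law $\pi$, and
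\[
G(\pi)=\int_0^\infty\CP(x,\pi)e^{-x}\di x=\sum_{j\ge0}2^{-j-1}\pi^{*j}.
\]
Then
\begin{equation}\label{eq:inv}
(2\delta_0-\pi)*G(\pi)=\delta_0 .
\end{equation}
For $\pi$ on $\N$ and $p=G(\pi)$, this is the recursion of \citet{BJ22},
\begin{equation}\label{eq:rec}
\pi(m)=4p(m)-2\sum_{k=1}^{m-1}\pi(m-k)p(k),\qquad m\in\N .
\end{equation}

For a finite signed measure $\nu$ on $[0,\infty)$, let $\|\nu\|=\sup_y|\nu([0,y])|$ be the Kolmogorov norm. The Laplace transform of $\nu$ is bounded by $\|\nu\|$, and $\|\nu*\nu'\|$ is at most $\|\nu\|$ times the total variation of $\nu'$. By \eqref{eq:inv}, $\pi-\pi'=(2\delta_0-\pi)*(2\delta_0-\pi')*\{G(\pi)-G(\pi')\}$, whence
\begin{equation}\label{eq:lip}
\|\pi-\pi'\|\le9\,\|G(\pi)-G(\pi')\|.
\end{equation}

A positive sequence $(a_n)$ is \emph{regularly varying} if $a_{\ip{cn}}/a_n$ has a limit in $(0,\infty)$ for each $c>0$. The limit is then $c^\kappa$ for some index $\kappa$, and the convergence is locally uniform in $c$ \citep[Theorems 1.9.5 and 1.2.1]{BGT87}.

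\subsection{Counting above a random level}
Define
\[
N_n=S_n(\tilde M_n),\qquad R_n(s)=\sum_{t=n+1}^{n+\ip{sn}}\I(X_t>M_n),\quad s>0 .
\]
Thus $R_n(s)$ counts how often the record of the first $n$ observations is exceeded by the next $\ip{sn}$.

Given $X_1,\dots,X_n$ and a block size $b=b_n$, \citet{BJ22} estimate $\Pro(N_b=m)$ as follows. Among all ordered pairs of non-overlapping blocks of length $b$, take the proportion in which exactly $m$ values of the second block exceed the maximum of the first. The blocks are either the successive disjoint blocks ($\mathrm{mb}=\mathrm{db}$) or all sliding blocks ($\mathrm{mb}=\mathrm{sb}$). Inserting these proportions for $p$ in \eqref{eq:rec} gives their estimator $\hat\pi_n^{\mathrm{mb}}$.

\subsection{Counting up to a random time}
The count $N_b$ mixes different levels. To stay at one level $u$, we randomize time instead. Let
\[
T_{m,i}=\min\Big\{t\ge1:\sum_{s=i+1}^{i+t}\I(X_s>u)\ge m\Big\},\qquad T=T_{1,0},
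\]
and let $P_u$ be the law of $S_{\tilde T}(u)$. This is the number of exceedances seen by the time an independent copy has its first one. Since $P_u([m,\infty))=\Pro(T_{m,0}\le\tilde T)$, we estimate $P_u$ by the probability measure $\hat P_{n,u}$ on $\{0,\dots,n\}$ with
\[
\hat P_{n,u}([m,\infty))=\frac1{n^2}\sum_{i,j=0}^{n-1}\I\big(T_{m,i}\le T_{1,j},\ i+T_{m,i}\le n,\ j+T_{1,j}\le n\big),\quad m\in\N .
\]
It depends on $X_1,\dots,X_n$ only. In view of \eqref{eq:inv}, let $\hat\pi_{n,u}$ minimize
\begin{equation}\label{eq:LP}
\pi\mapsto\big\|(2\delta_0-\pi)*\hat P_{n,u}-\delta_0\big\|
\end{equation}
over the probability measures on $\{1,\dots,n\}$. This is a linear program; in case of ties, take the solution of least Euclidean norm. For individual probabilities one may also insert $\hat P_{n,u}$ for $p$ in \eqref{eq:rec}, and we denote the result by $\check\pi_{n,u}$.

The mean of $P_u$ is, up to a discretization term, the moment ratio behind the intervals estimator of $1/\theta$ in \citet{FS03}. For the inversion of compound geometric laws from independent samples, see \citet{HP06}.

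\section{Regularity conditions}\label{sec:cond}

Let $\alpha(\ell)$ be the supremum of $|\Pro(A\cap B)-\Pro(A)\Pro(B)|$ over $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge\ell)$. Random variables measurable with respect to these two sigma-fields have covariance at most $\alpha(\ell)$ in modulus if they take values in $[0,1]$, and at most $4\alpha(\ell)$ if they take values in $[-1,1]$.

\begin{cond}\label{cond}
(i) $\alpha(\ell)\to0$ as $\ell\to\infty$. (ii) $F$ is continuous.
\end{cond}

No limit is assumed to exist, so we first have to say what the cluster size distribution at a given level is. Put
\begin{equation}\label{eq:eps}
\eps(u)=\min_{\ell\in\N}\big\{\ell\bar F(u)+\alpha(\ell)^{1/3}\big\}.
\end{equation}
Under Condition~\ref{cond}, $\eps(u)\to0$ as $u\uparrow x^*$. The sign $\lesssim$ will always denote an inequality up to an absolute constant.

\begin{prop}\label{prop}
Assume Condition~\ref{cond}(i). Let $u<x^*$, $r\in\N$, $q=q_r(u)$ and $\omega=q+\eps(u)/q$. Then, for all $t\in\N$ and $x\ge0$,
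\begin{align}
\|\Law(S_t(u))-\CP(tq/r,\pi_{u,r})\|&\lesssim(1+tq/r)\,\omega,\label{eq:cp}\\
|\Pro(T>x)-e^{-xq/r}|&\lesssim\omega,\label{eq:exp}\\
\|P_u-G(\pi_{u,r})\|&\lesssim\omega.\label{eq:geo}
\end{align}
\end{prop}

The first two bounds are quantitative forms of the usual blocking argument. The law $P_u$ in the third does not depend on $r$. By \eqref{eq:lip}, all block lengths with $\omega\to0$ therefore give the same law $\pi_{u,r}$, up to $o(1)$ in Kolmogorov distance. We fix one of them. If $\eps(u)<1$, let $r(u)$ be the least $r$ with $q_r(u)\ge\eps(u)^{1/2}$, and put
\[
\pi_u=\pi_{u,r(u)},\qquad\Lambda(u)=\frac{q_{r(u)}(u)}{r(u)},\qquad n(u)=\lceil1/\Lambda(u)\rceil .
\]
We call these the \emph{cluster size distribution}, the \emph{cluster rate} and the \emph{return period} at level $u$, and write $\Pi_u$ for the generating function of $\pi_u$. The increments of $r\mapsto q_r(u)$ are at most $\bar F(u)$, so for this choice
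\begin{equation}\label{eq:choice}
\omega\le3\eps(u)^{1/2},\qquad\Lambda(u)\le\bar F(u)\le\eps(u).
\end{equation}

This agrees with the classical definition. If $\theta>0$ and $n\bar F(u_n)\to\tau>0$, then $n\Lambda(u_n)\to\theta\tau$ by \eqref{eq:exp}. Hence $r=r(u_n)$ is of order $n\eps(u_n)^{1/2}=o(n)$, and the minimizer in \eqref{eq:eps} satisfies $\ell=o(r)$ and $\alpha(\ell)=o(r/n)$. So $r(u_n)$ is a separating sequence in the sense of \citet{HHL88}.

\section{Main results}\label{sec:main}

\subsection{Limit laws}
The first theorem shows that exceedances of the record and clusters above a threshold carry the same asymptotic information.

\begin{thm}\label{thm:equiv}
Assume Condition~\ref{cond} and let $a_n>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every $s>0$, $R_n(s)/a_n$ converges in distribution to a finite random variable $R(s)$, and $\Pro(R(1)>0)>0$.
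\item[(b)] $(a_n)$ is regularly varying, and $N_n/a_n$ converges in distribution to a finite random variable that is not almost surely zero.
\item[(c)] $(a_n)$ is regularly varying, and for $\xi_u\sim\pi_u$ the law of $\xi_u/a_{n(u)}$ converges weakly, as $u\uparrow x^*$, to a probability measure $\mu\ne\delta_0$ on $[0,\infty)$.
\end{enumerate}
In that case the limit in (b) has the law of $R(1)$. If $\kappa$ is the index of $(a_n)$ and $\varphi$ the Laplace transform of $\mu$, then
\begin{equation}\label{eq:limit}
\E e^{-\lambda R(s)}=\int_0^\infty\exp\big[-\tau-s\tau\{1-\varphi(\lambda\tau^{-\kappa})\}\big]\di\tau,\qquad\lambda,s>0 .
\end{equation}
Moreover, $\kappa$ and the law of $R(1)$ determine $\mu$.
\end{thm}

For $\kappa=0$, formula \eqref{eq:limit} says that $R(1)\sim G(\mu)$. We say that a pair $((a_n),\mu)$ \emph{occurs} if (a)--(c) hold for some series satisfying Condition~\ref{cond}.

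\begin{thm}[Types of cluster sizes]\label{thm:types}
Let $a_n>0$ and let $\mu\neq\delta_0$ be a probability measure on $[0,\infty)$. The pair $((a_n),\mu)$ occurs if and only if it is of one of the following types.
\begin{enumerate}
\item[(I)] $a_n\to a\in(0,\infty)$, and $\mu$ is concentrated on $\{1/a,2/a,\dots\}$.
\item[(II)] $a_n\to\infty$ is regularly varying with index $\kappa=0$, and $\mu$ is arbitrary.
\item[(III)] $(a_n)$ is regularly varying with index $\kappa\in(0,1]$, $\sum_na_n/n^2<\infty$, and
\begin{equation}\label{eq:mono}
y\mapsto y^{1/\kappa}\mu((y,\infty))\quad\text{is nondecreasing on }(0,\infty).
\end{equation}
\end{enumerate}
Let $\eta>0$. If the pair occurs for a series with $\alpha(\ell)=O(\ell^{-\eta})$, then $a_n=O(n^{1/(1+\eta)})$. Conversely, every listed pair with $\kappa<1/(1+\eta)$ occurs for such a series.
\end{thm}

The existence of all laws of type (I) is due to \citet{BN10}. In types (II) and (III) the extremal index is zero, by \eqref{eq:pn} below and Theorem~2.7 of \citet{DJL15}. By \eqref{eq:mono}, a limit law with a finite moment of order $p$ requires $\kappa<1/p$. So an exponential or degenerate limit, for instance, is only possible if clusters grow more slowly than every power of the return period.

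For constant normalization we obtain a converse to the consistency result of \citet{BJ22}, under far weaker assumptions. The limit $\pi$ is allowed to be defective.

\begin{thm}\label{thm:BJ}
Assume Condition~\ref{cond}. Let $\mathrm{mb}\in\{\mathrm{db},\mathrm{sb}\}$, $b_n\to\infty$ and $b_n=o(n)$. If $\pi(m)=\lim_{u\uparrow x^*}\pi_u(m)$ exists for all $m\in\N$, then $\hat\pi_n^{\mathrm{mb}}(m)\to\pi(m)$ in probability for all $m$. Conversely, if $\hat\pi_n^{\mathrm{mb}}(m)$ converges in probability for all $m$, and $(b_n)$ takes all sufficiently large integer values, then all the limits $\pi(m)$ exist.
\end{thm}

\subsection{Estimation without a limit}
Individual probabilities say little about growing clusters. The next result controls the whole distribution function, and it requires no normalization.

\begin{thm}\label{thm:DKW}
There is an absolute constant $C$ with the following property. For every series satisfying Condition~\ref{cond}(i), every $n\in\N$ and every $u<x^*$ with $\eps(u)<1$,
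\[
\E\|\hat\pi_{n,u}-\pi_u\|\le C\big\{K^{-1/2}+\eps(u)^{1/2}\big\},\qquad K=n\Lambda(u).
\]
In particular, $\E\|\hat\pi_{n,u_n}-\pi_{u_n}\|\to0$ whenever $\bar F(u_n)\to0$ and $\Pro(M_n>u_n)\to1$.
\end{thm}

The estimator is thus consistent at all high levels at which the sample is likely to contain an exceedance at all. The first term of the bound is the order of the error of an empirical c.d.f.\ based on $K$ independent clusters. The second is the precision to which Section~\ref{sec:cond} pins down $\pi_u$.

The parameters of Theorem~\ref{thm:types} can now be estimated. Let $\hat\Lambda(u)$ be $\log2$ divided by the median of those $T_{1,j}$, $j\ge0$, for which $j+T_{1,j}\le n$. For a fixed $h\in(0,1)$, let $\hat\lambda(u)$ be the solution of $\sum_me^{-\lambda m}\hat\pi_{n,u}(m)=h$.

\begin{cor}\label{cor}
Assume that Condition~\ref{cond} and (a)--(c) hold and that $\mu(\{0\})<h$. Scale $(a_n)$ so that $\varphi(1)=h$. Let $u_n,u_n'\uparrow x^*$ with $n\Lambda(u_n)\to\infty$ and $\Lambda(u_n)/\Lambda(u_n')\to c\in(1,\infty)$. Then, in probability, the image of $\hat\pi_{n,u_n}$ under $m\mapsto\hat\lambda(u_n)m$ converges weakly to $\mu$, and
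\[
\frac{\log\{\hat\lambda(u_n)/\hat\lambda(u_n')\}}{\log\{\hat\Lambda(u_n)/\hat\Lambda(u_n')\}}\to\kappa .
\]
\end{cor}

\begin{thm}\label{thm:CLT}
Assume Condition~\ref{cond}(i). Let $K_n=n\Lambda(u_n)\to\infty$ and $K_n\eps(u_n)\to0$, and suppose that $\pi_{u_n}$ converges weakly to a law $\pi$ on $\N$ with generating function $\Pi$. Then, for every $k\in\N$,
\[
\sqrt{K_n}\,\big(\check\pi_{n,u_n}(m)-\pi_{u_n}(m)\big)_{m=1,\dots,k}\wto\mathcal N_k\big(0,(\Gamma_{m,m'})_{m,m'\le k}\big).
\]
For $z,w\in[0,1)$, $g=1-\Pi(z)$, $h=1-\Pi(w)$ and $d=1-\Pi(zw)$,
\[
\sum_{m,m'\ge1}\Gamma_{m,m'}z^mw^{m'}=(2+g+h)\Big\{\frac{g+h-d}{2+d}-\frac{gh}{2+g}-\frac{gh}{2+h}+\frac{gh}{1+g+h}\Big\}.
\]
\end{thm}

\begin{rem}
For instance, $\Gamma_{1,1}=\frac4{27}\pi(1)\{12-7\pi(1)\}$. The covariances of $\hat\pi_n^{\mathrm{mb}}$ involve the joint law of a cluster at two levels. Here only $\pi$ enters, and $n\hat\Lambda(u_n)/K_n\to1$ in probability, so plug-in confidence intervals are available. No moment of $\pi$ is needed. The theorem makes no claim of efficiency. Under geometric mixing with $\theta>0$, its growth condition holds if $K_n^2\log n=o(n)$.
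\end{rem}

\section{An example}\label{sec:ex}

Consider the stationary waiting times $X_{t+1}=\max(X_t+Y_{t+1},0)$ of a single-server queue. Let the $Y_t$ be i.i.d.\ with a continuous law, mean $-c<0$ and a right tail that is regularly varying with index $-\gamma<-1$. Replace the zeros of the series by independent uniform variables on $(-1,0)$. The result has continuous margins and is regenerative with aperiodic cycle lengths of finite mean, so Condition~\ref{cond} holds.

By Theorem~2.1 of \citet{Asm98}, the probability that a cycle exceeds $u$ is asymptotic to $\Pro(Y_1>u)$ times the mean cycle length. Given that it does, the cycle maximum divided by $u$ is therefore asymptotically Pareto with index $\gamma$. The same holds for the first value $X_\sigma$ above $u$, because the difference between the two is stochastically bounded by the supremum of a random walk with negative drift. By the strong Markov property and the law of large numbers, the cycle contains $(X_\sigma-u)/c+o_\Pro(u)$ exceedances.

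Define $w_n(\tau)$ by $n\Pro(Y_1>w_n(\tau))=\tau$, so that $w_n(\tau)/w_n(1)\to\tau^{-1/\gamma}$. Lemma~\ref{lem:regen} shows that the queue is of type (III), with
\[
a_n=w_n(1)/c,\qquad\kappa=1/\gamma,\qquad\mu((y,\infty))=(1+y)^{-\gamma}.
\]
The function in \eqref{eq:mono} is $\{y/(1+y)\}^\gamma$. By Theorem~\ref{thm:BJ}, $\hat\pi^{\mathrm{mb}}_n(m)\to0$ for every $m$, whereas Corollary~\ref{cor} recovers $\kappa$ and the shape of $\mu$. By \eqref{eq:limit}, the mean of $R(1)$ is $\Gamma(2-\kappa)<1$ times the mean of $\mu$, where $\Gamma$ is the gamma function. So $R(1)$ does not have the law $G(\mu)$, and merely rescaling the geometric inversion of $N_b$ would give the wrong answer. This is the reason for randomizing time.

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop}]
We omit $u$ from the notation, and let $\ell$ attain the minimum in \eqref{eq:eps}. Split a block of length $t+t'$ into blocks of lengths $t$ and $t'$. Deleting the last $\ell\wedge t$ observations of the first block changes its count with probability at most $\ell\bar F(u)$. Let $V$ be the reduced count and $W$ the count of the second block. Lemma~\ref{lem:dec} with $H(v)=\I(v+W\le y)$ gives
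\begin{equation}\label{eq:mult}
\|\Law(S_{t+t'})-\Law(S_t)*\Law(S_{t'})\|\le2\ell\bar F(u)+3\alpha(\ell)^{1/2}\le3\eps .
\end{equation}
Let $j=\ip{t/r}$. In the chain
\[
\Law(S_t),\quad\Law(S_{jr}),\quad\Law(S_r)^{*j},\quad\CP(jq,\pi_{u,r}),\quad\CP(tq/r,\pi_{u,r}),
\]
successive distances are at most $q$, $3j\eps$, $jq^2$ and $q$. The third bound is the Poisson approximation of the binomial law. This proves \eqref{eq:cp}.

By \eqref{eq:mult}, $|\Pro(S_{(j+1)r}=0)-(1-q)\Pro(S_{jr}=0)|\le3\eps$. Hence $|\Pro(S_{jr}=0)-(1-q)^j|\le3\eps/q$ for all $j$. Also $0\le e^{-jq}-(1-q)^j\le jq^2e^{-(j-1)q}\lesssim q$. Replacing $x$ by $r\ip{x/r}$ changes each term in \eqref{eq:exp} by at most $q$, which proves \eqref{eq:exp}.

By \eqref{eq:cp} and \eqref{eq:exp},
\[
\|P_u-\E\CP(Tq/r,\pi_{u,r})\|\lesssim\omega+\E\min(1,\omega Tq/r)=\omega+\int_0^1\Pro(Tq/r>y/\omega)\di y\lesssim\omega .
\]
The map $x\mapsto\CP(x,\pi_{u,r})([0,y])$ is monotone with values in $[0,1]$. By \eqref{eq:exp}, replacing $Tq/r$ by a standard exponential variable therefore costs another term of order $\omega$.
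\end{proof}

We prepare the proofs of Theorems~\ref{thm:equiv}--\ref{thm:BJ}. Under Condition~\ref{cond}, $M_n$ has a continuous c.d.f.\ and $M_n\to x^*$ almost surely. Let $v_n(\tau)$ be the lower $e^{-\tau}$-quantile of $M_n$, and put
\[
\psi_n(\lambda,\tau)=-\log\E\exp\{-\lambda S_n(v_n(\tau))/a_n\}\in[0,\tau],\qquad\lambda,\tau>0 .
\]
This function is nondecreasing in $\tau$. It is nondecreasing and concave in $\lambda$, so
\begin{equation}\label{eq:conc}
\psi_n(\lambda,\tau)\le\psi_n(\lambda',\tau)\le(\lambda'/\lambda)\psi_n(\lambda,\tau),\qquad\lambda<\lambda'.
\end{equation}

Call a sequence of pairs $(n,u)$ with $n\to\infty$ and $u\to x^*$ a \emph{$\tau$-sequence} if $n\Lambda(u)\to\tau$. By \eqref{eq:exp} this is equivalent to $\Pro(M_n\le u)\to e^{-\tau}$, and it implies $\Pro(M_{\ip{tn}}\le u)\to e^{-t\tau}$ for all $t>0$. In particular, $(n,v_n(\tau))$ is a $\tau$-sequence. Along any $\tau$-sequence, \eqref{eq:cp} gives
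\begin{equation}\label{eq:lap}
\E\exp\{-\lambda S_{\ip{sn}}(u)/a_n\}=\exp\big[-s\tau\{1-\Pi_u(e^{-\lambda/a_n})\}\big]+o(1).
\end{equation}
If $\tau'<\tau<\tau''$, then eventually $v_n(\tau'')<u<v_n(\tau')$, and hence
\begin{equation}\label{eq:sand}
\psi_n(\lambda,\tau')+o(1)\le\tau\{1-\Pi_u(e^{-\lambda/a_n})\}\le\psi_n(\lambda,\tau'')+o(1).
\end{equation}
For $u=v_n(\tau)$, the middle term equals $\psi_n(\lambda,\tau)+o(1)$.

\begin{lem}\label{lem:mix}
For all $\lambda,s,t>0$,
\begin{align}
\E\exp\{-\lambda S_{\ip{sn}}(\tilde M_{\ip{tn}})/a_n\}&=\int_0^\infty te^{-t\tau-s\psi_n(\lambda,\tau)}\di\tau+o(1),\label{eq:mix}\\
\E\exp\{-\lambda R_n(s)/a_n\}&=\int_0^\infty e^{-\tau-s\psi_n(\lambda,\tau)}\di\tau+o(1).\label{eq:mixR}
\end{align}
\end{lem}

\begin{proof}
Fix $J$, and define $\tau_j$ by $e^{-t\tau_j}=j/J$ for $0<j<J$. The levels $v_n(\tau_j)$ divide the line into $J$ intervals, each of which contains $\tilde M_{\ip{tn}}$ with probability $1/J+o(1)$. The left-hand side of \eqref{eq:lap} is monotone in $u$, takes values in $[0,1]$, and equals $e^{-s\psi_n(\lambda,\tau_j)}+o(1)$ at $u=v_n(\tau_j)$. So the expectation and the integral in \eqref{eq:mix} are both within $1/J+o(1)$ of $J^{-1}\sum_je^{-s\psi_n(\lambda,\tau_j)}$. Let $J\to\infty$.

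For fixed $\ell$ and $u<x^*$, the probability that one of $X_{n+1},\dots,X_{n+\ell}$ exceeds $M_n$ is at most $\Pro(M_n\le u)+\ell\bar F(u)$. It therefore tends to zero, and the same holds with $\tilde M_n$ in place of $M_n$. After deleting these $\ell$ observations, Lemma~\ref{lem:dec} allows us to replace $M_n$ by $\tilde M_n$ in \eqref{eq:mixR} at the cost $3\alpha(\ell)^{1/2}$. Let $\ell\to\infty$ and apply \eqref{eq:mix} with $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
\emph{(c) implies (a), (b) and \eqref{eq:limit}.} Since $n(v_n(\tau))\sim n/\tau$, we have $a_{n(v_n(\tau))}/a_n\to\tau^{-\kappa}$. Hence
\begin{equation}\label{eq:psi}
\psi_n(\lambda,\tau)\to\tau\{1-\varphi(\lambda\tau^{-\kappa})\},\qquad\lambda,\tau>0 .
\end{equation}
The assertions follow from Lemma~\ref{lem:mix}, dominated convergence and the continuity theorem for Laplace transforms.

\emph{(b) implies (a).} The argument follows the usual proof of Karamata's Tauberian theorem. Let $L$ be the Laplace transform of the limit in (b), and fix $\lambda$. Applying \eqref{eq:mix} with $s=t$, that is, to $N_{\ip{tn}}$, gives
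\begin{equation}\label{eq:taub}
\int_0^\infty e^{-t\{\tau+\psi_n(\lambda,\tau)\}}\di\tau\to L(\lambda t^\kappa)/t,\qquad t>0 .
\end{equation}
By Helly's theorem, every subsequence of $\psi_n(\lambda,\cdot)$ has a further subsequence that converges to a right-continuous nondecreasing function $\psi(\lambda,\cdot)$ at its continuity points. By \eqref{eq:taub}, the image of Lebesgue measure under the increasing map $\tau\mapsto\tau+\psi(\lambda,\tau)$ has Laplace transform $t\mapsto L(\lambda t^\kappa)/t$. The distribution function of this image is the generalized inverse of the map. So $\psi(\lambda,\cdot)$ is determined by $L$ and $\kappa$, and the whole sequence converges.

By \eqref{eq:mixR}, $\E e^{-\lambda R_n(s)/a_n}\to\int_0^\infty e^{-\tau-s\psi(\lambda,\tau)}\di\tau$. For $s=1$ this is $L(\lambda)$. Since $L(0+)=1$, we get $\psi(0+,\cdot)=0$. Hence the limit is the Laplace transform of a probability measure for every $s$, which is (a). Together with \eqref{eq:psi}, this step also shows that $L$ and $\kappa$ determine $\mu$.

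\emph{(a) implies (c).} Let $Z$ be standard exponential. By \eqref{eq:mixR}, the Laplace transforms of the random variables $\psi_n(\lambda,Z)\le Z$ converge, so these variables converge in distribution. Their quantile functions then converge almost everywhere. Since $\psi_n(\lambda,\cdot)$ is nondecreasing, it converges to a right-continuous nondecreasing function $\psi(\lambda,\cdot)$ at all continuity points of the latter.

Inequality \eqref{eq:conc} passes to $\psi$ for almost all $\tau$, and then for all $\tau$ by right-continuity. So $\psi(\cdot,\tau)$ is continuous. Since $R(1)$ is finite, $\psi(0+,\cdot)=0$. Since $R(1)$ is not almost surely zero, $\psi(\cdot,\tau)>0$ for all large $\tau$.

Let $\mathcal D$ be the countable set of points at which $\psi(\lambda,\cdot)$ jumps for some rational $\lambda$. Let $\tau\notin\mathcal D$. Along any $\tau$-sequence, \eqref{eq:lap} and \eqref{eq:sand} give
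\begin{equation}\label{eq:conv}
\E\exp\{-\lambda S_{\ip{sn}}(u)/a_n\}\to e^{-s\psi(\lambda,\tau)},
\end{equation}
first for rational $\lambda$ and then, by monotonicity, for all $\lambda$.

We now read one count on two time scales, as in \citet{Mor77} and \citet{HHL88}. Fix $c>0$, put $n'=\ip{cn}$, and let $\tau,c\tau\notin\mathcal D$. Then $(n',v_n(\tau))$ is a $c\tau$-sequence. By \eqref{eq:conv}, $S_{n'}(v_n(\tau))/a_n$ and $S_{n'}(v_n(\tau))/a_{n'}$ converge in distribution to finite limits with Laplace transforms $e^{-c\psi(\cdot,\tau)}$ and $e^{-\psi(\cdot,c\tau)}$. For large $\tau$ neither limit is almost surely zero. By convergence of types, $a_{n'}/a_n$ has a limit in $(0,\infty)$. So $(a_n)$ is regularly varying with some index $\kappa$, and
\[
\psi(\lambda,c\tau)=c\,\psi(\lambda c^{-\kappa},\tau).
\]
This holds whenever $\tau,c\tau\notin\mathcal D$, and hence for all $\tau$ by right-continuity. It follows that $\psi(\lambda,\tau)=\tau\psi(\lambda\tau^{-\kappa},1)$, which is continuous in $\tau$. Finally, $(n(u),u)$ is a $1$-sequence along any $u\to x^*$. By \eqref{eq:sand}, $\Pi_u(e^{-\lambda/a_{n(u)}})\to1-\psi(\lambda,1)$. This limit tends to $1$ as $\lambda\downarrow0$ and is not identically $1$, which proves (c).
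\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:types}]
\emph{Necessity.} Assume (a)--(c), and write $v_n=v_n(1)$. The law of $\xi_{v_n}/a_n$ converges to $\mu$, and $\xi_{v_n}\in\N$. So $\liminf a_n>0$, and in particular $\kappa\ge0$. If $a$ is a finite limit point of $(a_n)$, then $\mu$ is concentrated on $\N/a$. In that case $\mu$ has an atom at some $y>0$, and all finite limit points lie in the discrete set $\N/y$. Since $a_{n+1}/a_n\to1$, the limit points in $[0,\infty]$ form an interval. Hence either (I) holds or $a_n\to\infty$.

By \eqref{eq:lap} and \eqref{eq:psi}, $S_{\ip{sn}}(v_n(\tau))/a_n$ converges in distribution to $\tau^{-\kappa}$ times a variable with law $\CP(s\tau,\mu)$. These limits are stochastically nondecreasing in $\tau$, because the counts are nondecreasing in $\tau$. The limit exceeds $1$ with probability $s\tau\mu((\tau^\kappa,\infty))+O(s^2)$ as $s\downarrow0$. So $\tau\mu((\tau^\kappa,\infty))$ is nondecreasing in $\tau$. For $\kappa>0$ this is \eqref{eq:mono}.

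Put $p_n=\bar F(v_n)$. Choose $y,c>0$ with $\Pro(S_n(v_n)>ya_n)\ge2c$ for large $n$, and an integer $B\ge2$ with $1-e^{-1/B}<c$. Then $\Pro(M_n>v_{Bn})\le c$ for large $n$. Since $v_{Bn}\ge v_n$,
\begin{equation}\label{eq:pn}
n(p_n-p_{Bn})=\E\{S_n(v_n)-S_n(v_{Bn})\}\ge cya_n .
\end{equation}
Dividing by $n$ and summing over $n=B^j$ gives $\sum_ja_{B^j}/B^j<\infty$. By regular variation, $\sum_na_n/n^2<\infty$, and so $\kappa\le1$.

The bound in terms of the mixing rate rests on a bound for $p_n$, as in Section~5 of \citet{DJL15}. Suppose that $np_n\ge4$, and put $\ell=\ip{np_n/4}$ and $j=\ip{n/\ell}\ge3/p_n$. Splitting off one observation at a time gives
\[
e^{-1}\le\Pro(X_\ell\le v_n,X_{2\ell}\le v_n,\dots,X_{j\ell}\le v_n)\le(1-p_n)^j+\alpha(\ell)/p_n\le e^{-3}+\alpha(\ell)/p_n .
\]
Hence $\alpha(\ell)\ge p_n/4\ge\ell/n$. If $\alpha(\ell)=O(\ell^{-\eta})$, this yields $np_n=O(n^{1/(1+\eta)})$. By \eqref{eq:pn}, the same bound holds for $a_n$.

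\emph{Sufficiency.} We construct a regenerative series. As in \citet{BN10}, cycles are truncated in a way that depends on their height. In type (I) we may assume $a_n\equiv1$. Put $\eta=0$ if no mixing rate is prescribed, and $A(x)=a_{\lceil2/x\rceil}$ for $x\in(0,1]$. We first find $x_1\ge x_2\ge\dots>0$ such that
\begin{equation}\label{eq:xm}
\sum_mm^\eta x_m\le\tfrac12\qquad\text{and, for each $y>0$,}\quad x_{\lceil yA(x)\rceil}\ge x\ \text{ for all small }x .
\end{equation}
In type (I), take a small multiple of $2^{-m}$. Otherwise, let $n_m=\min\{n\ge2:a_n\ge m\}$ and $z_m=4/n_m$, so that $A(x)\ge m$ implies $x\le z_m$. We have
\[
\sum_mz_m\lesssim\sum_m\sum_{n\ge n_m}n^{-2}\le\sum_nn^{-2}\max_{k\le n}a_k<\infty,
\]
because the maximum is $O(a_n)$ if $\kappa>0$ and $O(n^{1/2})$ if $\kappa=0$. If $\kappa<\kappa'<1/(1+\eta)$, then $z_m=O(m^{-1/\kappa'})$, so $\sum_mm^\eta z_m<\infty$. For each $j\in\N$, choose $\beta_j>0$ with $\sum_mm^\eta(z_{\lceil m/j\rceil}\wedge\beta_j)\le2^{-j-1}$, and put $x_m=\sum_j(z_{\lceil m/j\rceil}\wedge\beta_j)$. Given $y$, fix $j\ge2y$ and let $m=\lceil yA(x)\rceil$. For small $x$ we have $\lceil m/j\rceil\le A(x)$ and $z_{\lceil m/j\rceil}\le\beta_j$. Hence $x\le z_{\lceil m/j\rceil}\le x_m$, and \eqref{eq:xm} holds.

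For $x\in(0,1]$, define $H_1(x)=x\wedge x_1$ and
\[
H_m(x)=\sup_{0<x'\le x\wedge x_m}x'\mu\big([m/A(x'),\infty)\big),\qquad m\ge2 .
\]
Then $H_m(x)$ is nondecreasing in $x$, nonincreasing in $m$, and at most $x\wedge x_m$. Let $V,U_1,U_2,\dots$ be independent and uniform on $(0,1)$. Put $D=\#\{m:V\le H_m(1)\}$, and $Y_m=\inf\{x:H_m(x)\ge V\}\in[V,1]$ for $m\le D$. By \eqref{eq:xm}, $\E D\le1/2$ and $\E D^{1+\eta}<\infty$. A cycle consists of
\[
1/Y_1+U_1,\ \dots,\ 1/Y_D+U_D,
\]
followed by further independent uniform variables, whose number is independent of everything else and geometric on $\N$ with mean $2-\E D$. The cycle length is aperiodic with mean $2$. So the stationary series made of i.i.d.\ cycles is strongly mixing, and its margins are continuous. If $\eta>0$, the finite moment of order $1+\eta$ gives $\alpha(\ell)=O(\ell^{-\eta})$, because two independent stationary versions of the renewal process then have a coupling time with a finite moment of order $\eta$ \citep[Section II.4]{Lin92}.

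Let $C(u)$ be the number of exceedances of $u>2$ in one cycle. Since $Y_1\le Y_2\le\cdots$,
\begin{equation}\label{eq:H}
H_m(1/u)\le\Pro(C(u)\ge m)\le H_m(1/(u-1)).
\end{equation}
In particular, $\Pro(C(u)>0)\sim1/u$. We claim that, given $C(u)>0$, the law of $C(u)/A(1/u)$ converges to $\mu$. In type (I) this is clear, since $H_m(x)=x\mu([m,\infty))$ for small $x$.

In the other types, let $y>0$ with $\mu(\{y\})=0$, and let $m=\lceil yA(1/u)\rceil$. By \eqref{eq:xm}, $x'=1/u$ is admissible in the supremum defining $H_m(1/u)$, so $\liminf uH_m(1/u)\ge\mu([y,\infty))$. For the upper bound, let $x=1/(u-1)$, $x'=tx$, $y'\in(0,y)$ and $t_0\in(0,1)$. The values $t\le t_0$ contribute at most $t_0$ to $H_m(x)/x$. On $[t_0,1]$ we have $m/A(tx)\to yt^\kappa$ uniformly. So these $t$ eventually contribute at most
\[
\sup_{t\le1}t\,\mu\big((y't^\kappa,\infty)\big)=\mu((y',\infty)),
\]
where the equality is \eqref{eq:mono} if $\kappa>0$ and trivial if $\kappa=0$. Letting $t_0\downarrow0$ and $y'\uparrow y$ and using \eqref{eq:H} proves the claim.

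Since $A(2\tau/n)/a_n\to\tau^{-\kappa}$, Lemma~\ref{lem:regen} applies with $w_n(\tau)=n/(2\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BJ}]
Let $\Phi_m$ be the c.d.f.\ of the $m$-th largest value in a block of length $b=b_n$, and $\hat\Phi_m$ its empirical version over the disjoint or sliding blocks. Then $\Pro(N_b\ge m)=\int\Phi_1(y-)\di\Phi_m(y)$. Overlapping pairs of blocks form a fraction $O(b/n)$ of all pairs, so the estimate of this probability is $\int\hat\Phi_1(y-)\di\hat\Phi_m(y)+O(b/n)$. The two integrals differ by at most $\sup|\hat\Phi_1-\Phi_1|+\sup|\hat\Phi_m-\Phi_m|$. The variances of $\hat\Phi_m(y)$ and $\hat\Phi_m(y-)$ are $\lesssim b/n+\alpha(b)$, uniformly in $y$. By evaluating at finitely many quantiles of $\Phi_m$ and using monotonicity, we see that the suprema tend to zero in probability.

The recursion \eqref{eq:rec} and its inverse are polynomial maps. So $\hat\pi_n^{\mathrm{mb}}(m)$ converges in probability for all $m$ if and only if $\Pro(N_{b_n}=m)$ converges for all $m$, and the limits are then linked by \eqref{eq:rec}. Recall also that laws on $\{0,1,\dots\}$ converge pointwise if and only if their Laplace transforms converge on $(0,\infty)$. Take $a_n\equiv1$.

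If $\pi_u\to\pi$ pointwise and $\Pi$ is the generating function of $\pi$, then $\psi_n(\lambda,\tau)\to\tau\{1-\Pi(e^{-\lambda})\}$. By \eqref{eq:mix}, $\E e^{-\lambda N_n}\to1/\{2-\Pi(e^{-\lambda})\}$, which is the transform of $G(\pi)$. This proves the first assertion.

Under the assumptions of the converse, $L(\lambda)=\lim_n\E e^{-\lambda N_n}$ exists, and $L\ge1/2$ since $\Pro(N_n=0)=1/2$. So \eqref{eq:taub} holds with $\kappa=0$. The uniqueness argument following it gives $\tau+\psi_n(\lambda,\tau)\to\tau/L(\lambda)$. By \eqref{eq:sand}, applied to $(n(u),u)$, we obtain $\Pi_u(e^{-\lambda})\to2-1/L(\lambda)$ as $u\uparrow x^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DKW}]
Write $\eps=\eps(u)$, $\Lambda=\Lambda(u)$, $\hat P=\hat P_{n,u}$, $\hat\pi=\hat\pi_{n,u}$ and
\[
\rho=K^{-1/2}+\eps^{1/2},\qquad\zeta=K^{-1}+\eps^{1/2},\qquad x_0=\log(1/\zeta).
\]
We may assume $\rho\le1/4$. Then $\zeta\le\rho$ and $r(u)\le1/\Lambda\le n$, so $\pi_u$ is admissible in \eqref{eq:LP}. The minimizer $\ell$ in \eqref{eq:eps} satisfies $\ell\le1/\Lambda$ and $\alpha(\ell)\le\eps^3$, by \eqref{eq:choice}.

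\emph{Step 1: inversion.} Put $\Delta=\|\hat P-G(\pi_u)\|$. By \eqref{eq:inv}, the criterion \eqref{eq:LP} is at most $3\Delta$ at $\pi_u$, and hence at $\hat\pi$. Therefore
\[
\|(\pi_u-\hat\pi)*G(\pi_u)\|=\|(2\delta_0-\hat\pi)*G(\pi_u)-\delta_0\|\le6\Delta .
\]
Convolving with $2\delta_0-\pi_u$ gives $\|\hat\pi-\pi_u\|\le18\Delta$. It remains to prove $\E\Delta\lesssim\rho$.

\emph{Step 2: three moment bounds.} Define
\begin{gather*}
\hat F_m(t)=\frac1n\sum_{i=0}^{n-1}\I(T_{m,i}\le t),\qquad D_m(t)=\hat F_m(t)-\Pro(S_t(u)\ge m),\\
\hat f(t)=\frac1n\#\{j\ge0:T_{1,j}=t,\ j+t\le n\},\qquad\mathcal T=\{t\in\N:\zeta\le\Lambda t\le x_0\}.
\end{gather*}
Write $x=\Lambda t$, and $\|\cdot\|_2$ for the norm of $L^2(\Pro)$. Lemma~\ref{lem:max}, applied to the counts in windows of length $t$, gives
\begin{equation}\label{eq:Dm}
\big\|\sup_m|D_m(t)|\big\|_2\lesssim(1+x)^{1/2}\rho .
\end{equation}
The covariances of the indicators $\I(T_{1,i}>t)$ are bounded by $\Pro(T>t)$ at lags below $t+\ell$, and by $\eps^3$ at all other lags. For $x\le x_0$ we have $\eps^{1/2}\le e^{-x}$, so $\Pro(T>t)\lesssim e^{-x}$ by \eqref{eq:exp}. Hence
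\begin{equation}\label{eq:D1}
\|D_1(t)\|_2\lesssim(1+x)^{1/2}e^{-x/2}\rho,\qquad x\le x_0 .
\end{equation}
If $T_{1,j}=t\ge2$, then $T_{1,j+1}=t-1$. So $\hat f$ is nonincreasing, and $\hat f(t)\le(2/t)\sum_{t/2<s\le t}\hat f(s)$. The last sum lies in $[0,1]$ and has mean at most $\Pro(t/2<T\le t)$. By \eqref{eq:exp}, this probability is $\lesssim\min(x,e^{-x/2})$ for $t\in\mathcal T$. Hence
\begin{equation}\label{eq:f}
\|\hat f(t)\|_2\lesssim\Lambda x^{-1/2}e^{-x/4}\quad(t\in\mathcal T),\qquad\sum_{t\in\mathcal T}(1+\Lambda t)\|\hat f(t)\|_2\lesssim1 .
\end{equation}

\emph{Step 3: expansion.} Let $c_m(x)=\CP(x,\pi_u)([m,\infty))$ for $m\in\N$. Then $c_m(0)=0$,
\[
c_m'(x)=\sum_{j<m}\CP(x,\pi_u)(\{j\})\,\pi_u([m-j,\infty))\in[0,1],\qquad\int_0^\infty c_m'(x)\di x\le1,
\]
and $G(\pi_u)([m,\infty))=\int_0^\infty c_m'(x)e^{-x}\di x$. Write $\approx$ if the supremum over $m$ of the absolute difference has expectation $\lesssim\zeta$. We claim that
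\begin{align}
\hat P([m,\infty))&\approx\sum_t\hat F_m(t)\hat f(t)\approx\sum_{t\in\mathcal T}D_m(t)\hat f(t)+\frac1n\sum_{j=0}^{n-1}c_m(\Lambda T_{1,j})\notag\\
&\approx G(\pi_u)([m,\infty))+\sum_{t\in\mathcal T}D_m(t)\hat f(t)-\int_0^{x_0}D_1(\ip{x/\Lambda})c_m'(x)\di x .\label{eq:lin}
\end{align}
The first error comes from the restriction $i+T_{m,i}\le n$ and is at most $\sum_t(t/n)\hat f(t)$. Its mean is at most $\E(T\wedge n)/n\lesssim\zeta$, by \eqref{eq:exp}. The second error has three sources. The expected mass of $\hat f$ outside $\mathcal T$ is at most $\Pro(T\notin\mathcal T)\lesssim\zeta$. Replacing $\Pro(S_t(u)\ge m)$ by $c_m(\Lambda t)$ on $\mathcal T$ costs $\lesssim\eps^{1/2}$, by \eqref{eq:cp} and \eqref{eq:f}. The expected fraction of indices with $j+T_{1,j}>n$ is at most $\E(T\wedge n)/n$. For the third relation, write
\[
\frac1n\sum_{j=0}^{n-1}c_m(\Lambda T_{1,j})=\int_0^\infty\big\{\Pro(T>x/\Lambda)-D_1(\ip{x/\Lambda})\big\}c_m'(x)\di x .
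\]
Apply \eqref{eq:exp} to the first term. For $x>x_0$, the second term is bounded in modulus by $1-\hat F_1(\ip{x_0/\Lambda})+\Pro(T>x_0/\Lambda)$, whose mean is $\lesssim\zeta$. This proves \eqref{eq:lin}.

By the Cauchy--Schwarz inequality, \eqref{eq:Dm} and \eqref{eq:f}, the supremum over $m$ of the modulus of the sum in \eqref{eq:lin} has mean $\lesssim\rho$. By \eqref{eq:D1} and $c_m'\le1$, the same holds for the integral. So $\E\Delta\lesssim\rho$.

Finally, $\bar F(u_n)\to0$ implies $\eps(u_n)\to0$. By \eqref{eq:exp}, $\Pro(M_n>u_n)\to1$ then implies $n\Lambda(u_n)\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $u$ be $u_n$ or $u_n'$; all limits are in probability. By \eqref{eq:D1} and \eqref{eq:exp}, the empirical law of the $\Lambda(u)T_{1,j}$ converges to the standard exponential law. A vanishing fraction of them is unobserved, so $\hat\Lambda(u)/\Lambda(u)\to1$. By Theorem~\ref{thm:DKW} and (c), the image of $\hat\pi_{n,u}$ under $m\mapsto m/a_{n(u)}$ converges weakly to $\mu$. Since $\varphi$ is strictly decreasing, $\hat\lambda(u)a_{n(u)}\to1$. Both assertions follow, because $a_{n(u_n')}/a_{n(u_n)}\to c^\kappa$.
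\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
We keep the notation of the proof of Theorem~\ref{thm:DKW}, with $u=u_n$. Now $\sqrt K\zeta\to0$ and $\sqrt K\rho\to1$. Put $Z_{n,m}(x)=\sqrt KD_m(\ip{x/\Lambda})$. The derivatives $c_m'$ converge boundedly to those computed from $\pi$, and from now on $c_m$ refers to $\pi$.

\emph{Asymptotic normality.} The functions $x\mapsto\hat f(\ip{x/\Lambda})/\Lambda$ are nonincreasing on $[\Lambda,\infty)$. By \eqref{eq:D1} and \eqref{eq:exp}, their integrals over compact subintervals of $(0,\infty)$ converge in probability to those of $e^{-x}$. So they converge to $e^{-x}$ locally uniformly, in probability. By \eqref{eq:lin}, for $A>1$,
\[
\sqrt K\{\hat P-G(\pi_u)\}([m,\infty))=\int_{1/A}^A\big\{Z_{n,m}(x)e^{-x}-Z_{n,1}(x)c_m'(x)\big\}\di x+o_\Pro(1)+Q_{n,A}.
\]
Here $\lim_{A\to\infty}\limsup_n\E|Q_{n,A}|=0$, by \eqref{eq:Dm}--\eqref{eq:f}.

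Any linear combination of these integrals has the form $\sqrt Kn^{-1}\sum_{i<n}\chi_i$. The $\chi_i$ are centered, uniformly bounded functions of at most $A/\Lambda$ consecutive observations. Group the indices into big blocks of length $\ip{K^{1/4}/\Lambda}$, separated by small blocks of length $\lceil(A+1)/\Lambda\rceil$. Different big blocks depend on observations at least $\ell$ apart, and $K\alpha(\ell)\to0$. So the characteristic function of their sum differs by $o(1)$ from its value under independence. Each big block contributes $O(K^{-1/4})$ surely, and the remaining indices contribute a variance $O(K^{-1/4}+K\alpha(\ell))$. Lindeberg's theorem applies, provided that the variance converges.

Let $Y$ be a compound Poisson random measure on the line with rate $1$ and jump law $\pi$. Counts in adjacent intervals with lengths of order $1/\Lambda$ are asymptotically independent, because $\ell$ observations may be deleted between them at the cost $\eps$. Their marginal limits are given by \eqref{eq:cp}. For $x,x'\le A$, lags beyond $(A+1)/\Lambda$ contribute at most $2K\alpha(\ell)$ to the following covariance. So, by dominated convergence,
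\[
\Cov(Z_{n,m}(x),Z_{n,m'}(x'))\to\int_{-\infty}^\infty\Cov\big\{\I(Y(0,x]\ge m),\I(Y(y,y+x']\ge m')\big\}\di y ,
\]
and the convergence is bounded by \eqref{eq:Dm}. Let $(Z_m(x))$ be a centered Gaussian process with this covariance. Letting $A\to\infty$, we find that the variables $\sqrt K\{\hat P-G(\pi_u)\}([m,\infty))$ converge jointly in distribution to
\[
W_m=\int_0^\infty\big\{Z_m(x)e^{-x}-Z_1(x)c_m'(x)\big\}\di x .
\]

\emph{The covariance.} Put $V_x(z)=-(1-z)\sum_{m\ge1}z^{m-1}Z_m(x)$. The limiting errors of the point masses of $\hat P$ have the generating function
\[
W(z)=-(1-z)\sum_{m\ge1}z^{m-1}W_m=\int_0^\infty V_x(z)e^{-x}\di x-g\int_0^\infty V_x(0)e^{-gx}\di x .
\]
The series converge in $L^2$, by \eqref{eq:Dm} and \eqref{eq:D1}. Note that $W(0)=0$. In terms of generating functions, \eqref{eq:rec} is the map $P\mapsto2-1/P$ with $P(0)=1/2$, and $G(\pi)$ has the generating function $1/(1+g)$. By the delta method, the limit in the theorem exists and has the generating function $(1+g)^2W(z)$.

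Let $o(y)$ be the length of $(0,x]\cap(y,y+x']$. Then
\[
\Cov(V_x(z),V_{x'}(w))=e^{-gx-hx'}\int_{-\infty}^\infty\big(e^{(g+h-d)o(y)}-1\big)\di y .
\]
Consequently, each of the four terms of $\Cov(W(z),W(w))$ is a multiple of
\[
J(c)=\int_0^\infty\!\!\int_0^\infty\!\!\int_{-\infty}^\infty e^{-(1+g)x-(1+h)x'}\big(e^{c\,o(y)}-1\big)\di y\di x\di x'.
\]
More precisely, $\Cov(W(z),W(w))=J(g+h-d)-hJ(g)-gJ(h)+ghJ(1)$. Parametrize two overlapping intervals by their overlap and the two overhangs, each of which may belong to either interval. This gives
\begin{align*}
J(c)&=\Big(\frac1{1+g}+\frac1{1+h}\Big)^2\int_0^\infty e^{-(2+g+h)o}(e^{co}-1)\di o\\
&=\frac{2+g+h}{(1+g)^2(1+h)^2}\cdot\frac c{2+g+h-c}.
\end{align*}
Multiplying the covariance by $(1+g)^2(1+h)^2$ yields the stated formula.
\end{proof}

\appendix
\section{Auxiliary lemmas}\label{sec:aux}

\begin{lem}\label{lem:dec}
Let $V$ be a real random variable that is measurable with respect to $\sigma(X_t:t\le0)$. Let $H$ be a random monotone function from $\mathbb R$ to $[0,1]$ that is measurable with respect to $\sigma(X_t:t\ge\ell)$, with nonrandom direction of monotonicity. If $\tilde V$ is a copy of $V$ independent of $H$, then $|\E H(V)-\E H(\tilde V)|\le3\alpha(\ell)^{1/2}$.
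\end{lem}

\begin{proof}
We may assume that $H$ is nondecreasing, and we extend it to $\pm\infty$ by its limits. Write $V=Q(U)$, where $Q$ is the quantile function of $V$ and $U$ is a uniform variable built from $V$ and an independent randomization. Fix $J$, and put $v_j=Q(j/J)$ for $0<j<J$, $v_0=-\infty$ and $v_J=\infty$. With $B_j=\{j-1<JU\le j\}$,
\[
\sum_{j=1}^J\I_{B_j}H(v_{j-1})\le H(V)\le\sum_{j=1}^J\I_{B_j}H(v_j).
\]
We have $|\Cov(\I_{B_j},H(v))|=|\Cov(\Pro(B_j\mid V),H(v))|\le\alpha(\ell)$. So the expectations of the two bounds are within $J\alpha(\ell)$ of $J^{-1}\sum_j\E H(v_{j-1})$ and $J^{-1}\sum_j\E H(v_j)$. These two sums enclose $\E H(\tilde V)$ and differ by at most $1/J$. Take $J=\lceil\alpha(\ell)^{-1/2}\rceil$, or let $J\to\infty$ if $\alpha(\ell)=0$.
\end{proof}

The next lemma is the regenerative argument of \citet{Roo88}, with a normalization added.

\begin{lem}\label{lem:regen}
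Let a series satisfying Condition~\ref{cond} be made of i.i.d.\ cycles with finite mean length $\bar\ell$, and let $C(u)$ be the number of exceedances of $u$ in a cycle. Suppose that for every $\tau>0$ there are levels $w_n=w_n(\tau)$ with
\[
n\Pro(C(w_n)>0)/\bar\ell\to\tau,\qquad\Law\big(C(w_n)/a_n\mid C(w_n)>0\big)\to\Law(\tau^{-\kappa}\xi)\ \text{ weakly},
\]
where $\xi\sim\mu\ne\delta_0$. Then (a)--(c) of Theorem~\ref{thm:equiv} hold with this $\mu$.
\end{lem}

\begin{proof}
The cycles covering the times $0$ and $n$ have laws that do not depend on $n$, so they exceed $w_n$ with probability $o(1)$. Between them lie $n/\bar\ell+o_\Pro(n)$ cycles, and any fixed set of $o(n)$ cycles exceeds $w_n$ with probability $o(1)$. Hence, with probability tending to one, $S_n(w_n)$ equals a sum of $\ip{n/\bar\ell}$ independent copies of $C(w_n)$. It follows that $\Pro(M_n\le w_n)\to e^{-\tau}$ and $-\log\E e^{-\lambda S_n(w_n)/a_n}\to\tau\{1-\varphi(\lambda\tau^{-\kappa})\}$. If $\tau'<\tau<\tau''$, then eventually $w_n(\tau'')<v_n(\tau)<w_n(\tau')$. This gives \eqref{eq:psi}. Now (a) follows from \eqref{eq:mixR}, and \eqref{eq:sand} identifies the limit in (c).
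\end{proof}

\begin{lem}\label{lem:max}
In the setting of Theorem~\ref{thm:DKW}, let $Y_i=\phi(X_{i+1},\dots,X_{i+t})$ for a real measurable function $\phi$. Then
\[
\bigg\|\sup_y\Big|\frac1n\sum_{i=0}^{n-1}\I(Y_i\le y)-\Pro(Y_0\le y)\Big|\bigg\|_2\lesssim\Big(\frac{1+\Lambda(u)t}K\Big)^{1/2}+\eps(u)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $\ell$ attain the minimum in \eqref{eq:eps} and put $w=t+\ell$, so that $w/n\le(1+\Lambda t)/K$. We may assume $w\le n$. The empirical c.d.f.\ is a convex combination of those of the residue classes modulo $w$. Each class has $k\ge n/(2w)$ members, which depend on observations at least $\ell$ apart. It suffices to prove the bound $k^{-1/2}+\eps^{1/2}$ for one class, and we may assume that this number is less than one. After a quantile transformation with independent randomizations, which does not affect the covariance inequalities, the $Y_i$ are uniform on $(0,1)$.

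Let $\nu(I)$ be the centered relative frequency, within the class, of an interval $I$ of length $p$. In the expansion of $k^4\E\nu(I)^4$, each mixed moment differs by at most $12\alpha(\ell)\le12\eps^3$ from its value under independence. So $\E\nu(I)^4\le3p^2/k^2+p/k^3+12\eps^3$. The maximum of $|\nu(I)|$ over the $2^j$ dyadic intervals of length $2^{-j}$ therefore has $L^4$-norm
\[
\lesssim2^{-j/4}k^{-1/2}+k^{-3/4}+(2^j\eps^3)^{1/4}.
\]
Let $J$ be the least integer with $2^{-J}\le k^{-1/2}+\eps^{1/2}$. By dyadic expansion of $y$ and monotonicity, $\sup_y|\nu((0,y])|$ is at most $2^{-J}$ plus the sum of these maxima over $j\le J$. Since $J\lesssim1+\log k$ and $2^J\le2\eps^{-1/2}$, its $L^4$-norm is $\lesssim k^{-1/2}+\eps^{1/2}$.
\end{proof}

\end{document}
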